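# Symmetry Crossover and Real Eigenvalues for Regular and Nearly Regular Random Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a uniformly random $N\times N$ tournament matrix with prescribed scores, each within $N^{3/4+o(1)}$ of the average, and let $\sigma^2$ be the mean square of wins minus losses. We find the limit of the spectrum of $i(D-D^\intercal)$ near the origin, on the scale of single eigenvalues. Regular tournaments have odd size, but they fall in the class of anti-symmetric matrices of even size. The class changes when $\sigma$ is of order one, through an explicit family of determinantal processes. When $\sigma^2/N^{3/2}\to\kappa<\infty$, we also find the limit of the complex eigenvalues of $D$ near $-1/2$. Along each parity of $N$, the number of real eigenvalues of $D$ converges in law if $\kappa\ne1$ and diverges if $\kappa=1$. For regular tournaments, we prove the Tracy–Widom law at the spectral edge.

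## 1 Introduction

This paper describes how the scores of a random tournament shape the center of its spectrum. A *tournament matrix* is an $N\times N$ matrix $D$ with entries in $\{0,1\}$ and $D+D^\intercal=\mathbf 1\mathbf 1^\intercal-I$. The entry $D_{ab}=1$ records a win of player $a$ over player $b$. We put
$$W=D-D^\intercal,\qquad M=iW,\qquad s=W\mathbf 1 .$$
Thus $s_a$ is the number of wins of $a$ minus the number of losses. The tournament is *regular* if $s=0$, which forces $N$ to be odd. It is *almost regular* if every $s_a=\pm1$, which forces $N$ to be even.

Sosoe and Smilansky [SS] studied tournaments with independent matches. They obtained sine kernel statistics for $M$, and an interlacing property for $D$, away from the center and the edges of the spectrum. They asked for the spectral statistics of regular tournaments. We answer this question at the center and at the edge. At the center, fixing the scores changes the universality class.

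Throughout, $s$ is deterministic, is realized by some tournament, and satisfies
$$\max_a|s_a|\le N^{3/4+o(1)}. \tag{1.1}$$
The matrix $D$ is uniform among tournaments with $W\mathbf 1=s$, and $N\to\infty$ with fixed parity. Set $\sigma_N^2=N^{-1}\sum_a s_a^2$.

For $\varphi=\sin$ or $\cos$, define a kernel on $[0,\infty)$ by
$$K_\varphi(x,y)=\frac2\pi\int_0^1\varphi(kx)\varphi(ky)\,dk .$$
The small eigenvalues of a Gaussian anti-symmetric matrix are described by $K_{\sin}$ when its size is odd, and by $K_{\cos}$ when it is even [MR]. These are the symmetry classes B and D.

**Theorem 1.** *Assume (1.1) and $\sigma_N\to\sigma\in[0,\infty]$. Let $\varphi=\sin$ for odd $N$ and $\varphi=\cos$ for even $N$. The $\lfloor N/2\rfloor$ largest eigenvalues of $\sqrt N M$ converge in distribution, as a point process on $[0,\infty)$, to a determinantal process. Its kernel is $K_{\cos}$ if $\sigma=0$, is $K_\varphi$ if $\sigma=\infty$, and otherwise is*
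$$K_\varphi(x,y)+\frac2\pi\,\varphi(y)\int_1^\infty e^{-\sigma^2(k^2-1)/2}\varphi(kx)\,dk . \tag{1.2}$$

The value $\sigma=0$ occurs only for odd $N$. For regular tournaments the limiting density at the origin is therefore $2/\pi$, whereas it vanishes for Gaussian matrices of the same size. Almost regular tournaments have $\sigma=1$ and belong to neither class.

To describe $D$ itself, let $\xi_1<\xi_2<\cdots$ be the determinantal process with kernel $K_{\cos}$ for odd $N$ and $K_{\sin}$ for even $N$. For even $N$, add the point $\xi_0=0$. Put $\alpha_0=1/2$ and $\alpha_k=1$ for $k\ge1$. Let $w_k$ be independent Gamma variables of shape $\alpha_k$ and unit scale, independent of the $\xi_k$, and set
$$h(y)=\sum_k\frac{2w_k\,y}{y^2+\xi_k^2}.$$
Almost surely $\xi_k\sim\pi k$, so $h$ is meromorphic and $h(y)\to1$ as $y\to+\infty$. For $\kappa>0$, let $\mathcal Z_\kappa$ be the process of complex solutions of $\kappa h(y)=1$. Let $\mathcal Z_0$ be the set of poles of $h$. Write $Z_\kappa$ for the number of real points of $\mathcal Z_\kappa$.

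**Theorem 2.** *Assume (1.1) and $\kappa_N:=\sigma_N^2/N^{3/2}\to\kappa\in[0,\infty)$.*

1. *The eigenvalues of $\sqrt N(2D+I)$ converge in distribution, as a point process on $\mathbf C$, to $\mathcal Z_\kappa$.*
2. *If $\kappa\ne1$, the number of real eigenvalues of $D$ converges in distribution to the finite variable $1+\mathbf 1_{\{\kappa>1\}}+Z_\kappa$. If $\kappa=1$, it tends to infinity in probability.*

By conditioning on the scores, both theorems apply to independent fair matches, with $\sigma=\infty$ and $\kappa=0$. In particular, almost all tournaments have exactly one real eigenvalue when $N$ is odd, and exactly two when $N$ is even.

For a regular tournament, the eigenvalues of $D$ other than $(N-1)/2$ lie on the line $\Re z=-1/2$. The outermost ones are $(-1\pm i\lambda_{\max}(M))/2$.

**Theorem 3.** *For a uniformly random regular tournament, $N^{1/6}(\lambda_{\max}(M)-2\sqrt N)$ converges in distribution to the GUE Tracy–Widom law.*

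The closest earlier work on regular tournaments is by Joyner and Smilansky [JS], who used triangle reversals to prove Gaussian fluctuations of global polynomial statistics. We know of no earlier result on the local statistics at the center or the edge for fixed scores. For random regular graphs, switchings have led to universality in the bulk [BHKY, BH, HHW] and at the edge (see [He] for the dense case). There the constraint does not change the class. Universality of the smallest singular values of matrices with independent entries is treated in [TV, CL].

The limits have Gaussian precedents. For even $N$, (1.2) is a perturbed Bessel kernel of the kind found by Desrosiers and Forrester [DF]. The model in Section 2.2 is then their Laguerre ensemble with a source, at parameter $-1/2$. The process $\mathcal Z_\kappa$ is an anti-symmetric counterpart of the resonances of Fyodorov and Khoruzhenko [FK]. Mi, Pikulin, Marciani and Beenakker [MPMB] studied such resonances in a Gaussian model of a superconducting dot. They noted that the number of resonances on the symmetry axis diverges at ideal coupling, which corresponds to $\kappa=1$.

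Our proofs rest on two arguments. The first is an exact identity for triangle reversals, valid for unequal scores, which replaces integration by parts. The second is a short proof of relaxation at the origin. It combines a Gaussian shift with monotonicity of singular value dynamics, an idea used by Śniady [Sn] for a different purpose.

We leave open the growth rate of the number of real eigenvalues at $\kappa=1$, and scores beyond the range (1.1).

### 1.1 Organization of the paper

Section 2 treats the Gaussian model. Sections 3 and 4 derive Theorems 1 and 2 from Proposition 3.1. That proposition is proved in Section 5 from a comparison lemma, a local law and an eigenvector estimate. These are established in Section 6, Section 7 and Appendix A, respectively. Theorem 3 is proved in Section 8.

## 2 The Gaussian model

### 2.1 The matrix model

Let $n=N-1$, $n^*=\lfloor n/2\rfloor$ and $\theta=n-2n^*$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $\Gamma$ be real, anti-symmetric and independent of $W$, with independent standard Gaussian entries above the diagonal. For $0\le t\le1$, put
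$$V_t=\sqrt{1-t}\,W+\sqrt t\,\Gamma,\qquad H_t=iN^{-1/2}PV_tP,\qquad H=H_0 .$$
We regard $H_t$ as an operator on $\mathbf 1^\perp$. Fix a real unit vector $q\perp\mathbf 1$, equal to $s/|s|$ if $s\neq0$.

Suppose $X$ is $i$ times a real anti-symmetric operator on $\mathbf 1^\perp$. It has eigenvalues $\pm\lambda_k$, where $0\le\lambda_1\le\dots\le\lambda_{n^*}$, with orthonormal eigenvectors $v_k,\bar v_k$. If $\theta=1$, there is also $\lambda_0=0$, with a real eigenvector $v_0$, and sums over $k$ then include $k=0$. Define
$$\xi_k^N=N\lambda_k,\qquad w_k^N=\alpha_kN|q\cdot v_k|^2,\qquad h_N(y)=\sum_k\frac{2w_k^N\,y}{y^2+(\xi_k^N)^2}.$$
Let $\bar h_N$ be the same sum with $\alpha_k$ in place of $w_k^N$. We write
$$G(z)=P(X-z)^{-1}P,\qquad G_{\mathbf x\mathbf y}=\mathbf x^\intercal G\mathbf y,\qquad m_N=N^{-1}\operatorname{tr}G .$$
Then
$$G_{qq}(iy/N)=ih_N(y),\qquad m_N(iy/N)=i\bar h_N(y). \tag{2.1}$$

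For $X=H_1$, the points $\xi_k^N$, $k\geq1$, have joint density proportional to
$$\Delta(\xi^2)^2\prod_{k\ge1}\xi_k^{2\theta}e^{-\xi_k^2/2N}, \tag{2.2}$$
where $\Delta$ is the Vandermonde determinant [MR]. Let $p_j$ be the Hermite polynomials for the weight $e^{-x^2/2N}$, normalized by $\int_0^\infty p_j^2e^{-x^2/2N}dx=1$. The process (2.2) is determinantal, with kernel $\sum_j p_j(x)p_j(y)e^{-(x^2+y^2)/4N}$, summed over $j\le n-2$ of the parity of $n$.

The classical asymptotics [Sz, §8.22] give
$$p_j(x)=\sqrt{2/\pi}\,(Nj)^{-1/4}\Big(\cos\big(x\sqrt{j/N}-j\pi/2\big)+o(1)\Big) \tag{2.3}$$
as $j\to\infty$, uniformly for $N\geq j$ and $0\le x\le N^{1/4}$. Hence the Gaussian points converge to $(\xi_k)$. Moreover, the number of points in $[0,y]$ has mean $(1+o(1))y/\pi$ for $1\ll y\le N^{1/4}$, and its variance is at most its mean. Chebyshev's inequality along a geometric sequence of values of $y$ yields, for every $\epsilon>0$,
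$$\lim_{L\to\infty}\limsup_N\mathbf P\Big(\max_{L\le k\le N^{1/5}}\big|\xi_k^N/(\pi k)-1\big|>\epsilon\Big)=0 . \tag{2.4}$$

### 2.2 Correlation functions at the origin

**Lemma 2.1.** *Let $\xi^N$ have density (2.2), and let $w_k$ be independent Gamma variables as above, independent of $\xi^N$. The $\lfloor N/2\rfloor$ positive solutions $u_j$ of*
$$1+2\sigma^2\sum_k\frac{w_k}{(\xi_k^N)^2-u^2}=0 \tag{2.5}$$
*converge to the determinantal process with kernel (1.2) if $\sigma\in(0,\infty)$ is fixed. If $\sigma^2=N$, the limiting kernel is $K_\varphi$.*

*Proof.* We omit the superscript $N$ and use the standard change of variables for a bordered matrix, as in [FN]. The $u_j$ interlace with the $\xi_k$, with one solution above each pole. Comparing residues and the behavior at infinity gives
$$2\sigma^2w_k=\frac{\prod_j(u_j^2-\xi_k^2)}{\prod_{l\ne k}(\xi_l^2-\xi_k^2)},\qquad 2\sigma^2\sum_k w_k=\sum_j u_j^2-\sum_k\xi_k^2 .$$
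The Jacobian is a Cauchy determinant. Including the factor $w_0^{-1/2}$ when $\theta=1$, we find that the joint density on the interlacing set is proportional to
$$\Delta(u^2)\prod_ju_j^{1-\theta}e^{-u_j^2/2\sigma^2}\;\cdot\;\Delta(\xi^2)\prod_{k\ge1}\xi_k^\theta\, e^{\xi_k^2/2\sigma^2-\xi_k^2/2N}.$$

Integrating each $\xi_k$ over its interval leaves a product of two determinants in the $u_j$. The first is built from the polynomials $p_j$ with $j\le N-2$ and $j\equiv N \pmod 2$. The second is built from a basis of the space $\mathcal V$ of functions $f$ with the parity of $N$ such that
$$f'(u)+\sigma^{-2}uf(u)=e^{-u^2/2N}\times(\text{a polynomial of degree at most }N-3).$$

The space $\mathcal V$ contains $p_je^{-u^2/2N}$ for $j\le N-4$, $j\equiv N$. To complete a basis, let $\nu_N$ be the probability measure on $(0,\infty)$ proportional to $r^{N-3}e^{-Nr^2/2}dr$, and set
$$f_\sigma(x)=\int_0^\infty\varphi(kx)\hat f_\sigma(k)\,dk,\qquad \hat f_\sigma(k)=\int_0^ke^{-\sigma^2(k^2-r^2)/2}\,\nu_N(dr).$$
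Since $\hat f_\sigma'+\sigma^2k\hat f_\sigma$ is a multiple of $k^{N-3}e^{-Nk^2/2}$, Fourier transformation shows that $f_\sigma\in\mathcal V$.

The function $\hat f_\sigma$ vanishes to order $N-2$ at zero, with a leading coefficient that does not depend on $\sigma$. Thus $f_\sigma$ is orthogonal on $[0,\infty)$ to the $p_j$ with $j\le N-4$, $j\equiv N$. Also, $\int_0^\infty f_\sigma p_{N-2}$ is nonzero and independent of $\sigma$. We have obtained a biorthogonal system, so the $u_j$ are determinantal with kernel
$$\sum_{j\le N-4,\ j\equiv N}e^{-x^2/2N}p_j(x)p_j(y)+f_\sigma(x)\,\frac{p_{N-2}(y)}{\int_0^\infty f_\sigma p_{N-2}} . \tag{2.6}$$
By (2.3), the sum tends to $K_\varphi(x,y)$.

When $\sigma^2=N$, we have $f_\sigma(x)=(N-2)^{-1}\int k\varphi(kx)\nu_N(dk)$, which is a multiple of $e^{-x^2/2N}p_{N-2}(x)$. The last term of (2.6) is then $e^{-x^2/2N}p_{N-2}(x)p_{N-2}(y)$, and $N$ times this tends to $\frac2\pi\varphi(x)\varphi(y)$. This proves the second assertion.

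Since $\nu_N\to\delta_1$, we also have $Nf_{\sqrt N}\to\varphi$. The fraction in (2.6), which does not depend on $\sigma$, therefore tends to $\frac2\pi\varphi(y)$. For fixed $\sigma$, the function $f_\sigma$ tends to the integral in (1.2). All these limits are locally uniform, so the processes converge. ∎

### 2.3 Anti-symmetric Dyson Brownian motion

Let $B_t$ be the matrix Brownian motion for which $B_1$ has the law of $H_1$. The positive eigenvalues of $X+B_t$ satisfy
$$d\lambda_k=\frac{db_k}{\sqrt N}+\frac1N\Big(\sum_{l\ge1,\,l\ne k}\frac{2\lambda_k}{\lambda_k^2-\lambda_l^2}+\frac\theta{\lambda_k}\Big)dt, \tag{2.7}$$
with independent standard Brownian motions $b_k$. The particles never collide. The particle $\lambda_1$ stays positive if $\theta=1$, and is reflected at $0$ if $\theta=0$; see [KT]. The drift is locally Lipschitz, so solutions started from distinct positive values are strong and unique.

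**Lemma 2.2.** *Let $\lambda$ and $\lambda'$ be two such solutions, with the same $N$, $\theta$ and $b_k$, where $\lambda'$ has at most as many particles as $\lambda$. If $\lambda_k\le\lambda_k'$ at time zero for every index $k$ of $\lambda'$, then this holds at all times.*

*Proof.* The extra particles of $\lambda$ contribute negative drifts, which we may discard. The drift of particle $k$ is nondecreasing in every other coordinate. On a bounded time interval, it is Lipschitz along the segments joining the two paths, with a finite random constant.

The differences $\lambda_k-\lambda_k'$ have finite variation. Reflection of $\lambda_1$ acts only when $\lambda_1\le\lambda_1'$, and reflection of $\lambda_1'$ decreases the difference. Hence $U=\sum_k(\lambda_k-\lambda'_k)_+$ satisfies $dU\le CU\,dt$, and $U$ remains zero. ∎

## 3 Proof of Theorem 1

The following is the main technical result. Its proof is in Section 5.

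**Proposition 3.1.** *Assume (1.1) and take $X=H$.*

*(a) The sequence $(\xi_k^N,w_k^N)_k$ converges to $(\xi_k,w_k)_k$ in finite-dimensional distributions.*

*(b) For every $\epsilon>0$,*
$$\lim_{L\to\infty}\limsup_N\mathbf P\Big(\sup_{L\le y\le\sqrt N}|h_N(y)-1|>\epsilon\Big)=0 .$$

*Proof of Theorem 1.* With respect to $\mathbf R\mathbf 1\oplus\mathbf 1^\perp$,
$$W=\begin{pmatrix}0&-\sigma_Nq^\intercal\\ \sigma_Nq&PWP\end{pmatrix},\qquad 2D+I=\begin{pmatrix}N&-\sigma_Nq^\intercal\\ \sigma_Nq&PWP\end{pmatrix}.$$
Put $\Pi_N(y)=y^\theta\prod_{k\ge1}(y^2+(\xi_k^N)^2)$. Schur's formula gives
$$\det(y-\sqrt NW)=\Pi_N(y)\big(y+\sigma_N^2h_N(y)\big), \tag{3.1}$$
$$\det\big(y-\sqrt N(2D+I)\big)=N^{3/2}\,\Pi_N(y)\big(\kappa_Nh_N(y)-1+N^{-3/2}y\big). \tag{3.2}$$

For complex $|y|\le L/2$, the terms with $\xi_k^N>L$ contribute at most $C|y|h_N(L)/L$ to $h_N(y)$. By Proposition 3.1 and Skorokhod's representation, we may therefore assume that the poles and weights converge almost surely, and that $h_N\to h$ locally uniformly away from the poles.

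Fix a disc with no pole of $h$ on its boundary. Keep only the factors of $\Pi_N$ that vanish in the disc, and divide (3.1) by $1+\sigma_N^2$. The resulting analytic functions converge. Since every $w_k>0$, Hurwitz's theorem shows that the eigenvalues of $\sqrt NW$ converge to the zeros of $\sigma^{-2}y+h(y)$ when $\sigma>0$. When $\sigma=0$, they converge to $0$ and the points $\pm i\xi_k$, which proves the theorem in that case.

The same argument applies to the model of Lemma 2.1, whose tails are controlled by (2.4) and (5.5) below. With $y=iu$, the equation $y+\sigma^2h_N(y)=0$ becomes (2.5). The tournament and that model thus have the same limit, and Lemma 2.1 identifies it. ∎

## 4 Proof of Theorem 2

Part (1) follows by applying the preceding argument to (3.2).

For part (2), note first that the real points of $\mathcal Z_\kappa$ are almost surely simple. This is clear if $\kappa=0$. If $\kappa>0$, they are positive. Given all variables except $w_1$, the equation takes the form $w_1=\psi(y)$ with $\psi$ smooth. A multiple solution makes $w_1$ a critical value of $\psi$, and these form a null set by Sard's theorem.

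The spectrum of $D$ is invariant under conjugation, so an eigenvalue that converges to a simple real point is eventually real. Hence the number of real eigenvalues of $\sqrt N(2D+I)$ in $[-L,L]$ converges in distribution to the corresponding number for $\mathcal Z_\kappa$.

*The case $\kappa\ne1$.* Here $Z_\kappa$ is finite because $h(y)\to1$. The symmetric part of $\sqrt N(2D+I)$ is nonnegative, so its eigenvalues have nonnegative real parts, which add up to $N^{3/2}$. It remains to count the zeros of
$$\kappa_Nh_N(y)-1+N^{-3/2}y,\qquad y>L. \tag{4.1}$$

By Proposition 3.1(b), there are none in $[L,\sqrt N]$, except with a probability that is small for large $L$.

Put $C_0=4\kappa+4$. By (2.1) and Proposition 5.1 below, the spectral measure of $q$ converges to the semicircle law. Uniformly for $\sqrt N\le y\le C_0N$, we have in probability
$$h_N(y)=\tfrac12\big(\sqrt{\eta^2+4}-\eta\big)+o(1),\qquad \eta=y/N .$$
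The main term decreases from $1$ to $0$ on $(0,\infty)$. So this range contains no zero if $\kappa<1$. If $\kappa>1$, Hurwitz's theorem gives exactly one zero, near $\eta=\kappa-1/\kappa$.

For $y\ge C_0N$, the bound $h_N(y)\le N/y$ shows that any zero is at least $\frac23N^{3/2}$. The trace allows at most one such zero. There is one, since (4.1) is negative at $C_0N$ and nonnegative at $N^{3/2}$. Letting $L\to\infty$ proves the claim.

*The case $\kappa=1$.* It suffices to show that $Z_1=\infty$ almost surely. From the explicit kernel, the number of $\xi_k$ in $[0,u]$ has mean $u/\pi+O(1)$ and variance $O(\log(2+u))$. Integration by parts then shows that $\bar h=\mathbf E[h\mid\xi]$ satisfies
$$\mathbf E|\bar h(y)-1|=O\big(\sqrt{\log y}/y\big).$$

Given $\xi$, the variables $\sqrt y\,(h(y)-\bar h(y))$ are sums of independent terms. Their covariance at large $y,y'$ is $2\sqrt{yy'}/(y+y')+o(1)$. Fix $J$, take $y_j=Y^j$ for $1\le j\le J$, and let $Y\to\infty$. By Lyapunov's theorem, the variables $\sqrt{y_j}\,(h(y_j)-1)$ converge to independent standard Gaussians. Counting sign changes, we see that $Z_1$ stochastically dominates a binomial variable with parameters $J-1$ and $1/2$. Since $J$ is arbitrary, $Z_1=\infty$. ∎

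## 5 Proof of Proposition 3.1

An event has *overwhelming probability* if its complement has probability $O(N^{-C})$ for every $C$. We write $A\prec B$ if, for every $\epsilon>0$, $|A|\le N^\epsilon B$ with overwhelming probability, uniformly in all deterministic parameters. Whenever we take expectations of such bounds, the quantities involved are deterministically bounded by a power of $N$.

Let $\rho_{sc}$ be the semicircle density and $m_{sc}$ its Stieltjes transform. The first input is a local law.

**Proposition 5.1.** *There is a deterministic $3\le L_N=N^{o(1)}$ such that $\|H_t\|\le L_N$ with overwhelming probability. Fix $\tau>0$. Let $X=H_t$, $t\in[0,1]$, and let $z=E+i\eta$ with $|E|\le L_N$ and $N^{-1+\tau}\le\eta\le1$. For deterministic real unit vectors $\mathbf x,\mathbf y\perp\mathbf 1$, we have $G_{\mathbf x\mathbf y}\prec1$. If $|E|\le3/2$, then*
$$|G_{\mathbf x\mathbf y}-m_{sc}\,\mathbf x\cdot\mathbf y|+|m_N-m_{sc}|\prec(N\eta)^{-1/16}.$$

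By Lipschitz continuity, these bounds hold simultaneously in $z$. We will also use the elementary facts
$$\eta\,\Im G_{\mathbf x\mathbf x}(E+i\eta)\ \text{ is increasing in }\eta,\qquad \mathbf x^\intercal|G(z)|\mathbf x\le C+C\sum_{j\geq0,\ 2^j\eta\le1}\Im G_{\mathbf x\mathbf x}(E+i2^j\eta). \tag{5.1}$$

For an array $J$ indexed by several vertices, let $\|J\|_*$ be the infimum of $\sum_r|\gamma_r|$ over all representations
$$J_{ab\cdots}=\sum_r\gamma_r\,f^r_a\,g^r_b\cdots$$
by vectors with entries of modulus at most one. This norm is submultiplicative, and it does not increase when indices are identified. The trace norm of a matrix $J$ is at most $N\|J\|_*$. For a function $\psi$ of $X$, extended by zero on $\mathbf 1$,
$$\|\psi(X)\|_*\le C\log N\,\max_a|\psi|(X)_{aa}. \tag{5.2}$$
To see this, factor $\psi(X)=A_1A_2^\intercal$ so that row $a$ of each factor has squared length $|\psi|(X)_{aa}$. For a standard Gaussian vector $g$ we have $\psi(X)=\mathbf E(A_1g)(A_2g)^\intercal$, and (5.2) follows from the usual bound for a Gaussian maximum.

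Since $\tau$ is arbitrary, Proposition 5.1, (5.1) and (5.2) imply, for any fixed $\delta>0$ and $\delta/N\le\eta\le1$,
$$\max_kN|\mathbf x\cdot v_k|^2\prec1,\qquad G_{\mathbf x\mathbf y}\prec1,\qquad\|G\|_*\prec1 . \tag{5.3}$$

Put $E_{ab}=e_ae_b^\intercal-e_be_a^\intercal$ and $T_{abc}=E_{ab}+E_{bc}+E_{ca}$. Let $\partial_{ab}$ and $\partial_{abc}$ be the derivatives with respect to $V$ in these directions. Thus $\partial_{ab}G=-iN^{-1/2}GE_{ab}G$. We call $V+uT_{abc}$, $|u|\le2$, a *displacement* of $V$. If $\max|G_{ab}|=o(\sqrt N)$, a displacement changes $G$ into
$$G+GSG=(1+GS)G=G(1+SG), \tag{5.4}$$
where $S$ is supported on $\{a,b,c\}^2$ and has entries $O(N^{-1/2})$.

The second input is a comparison estimate.

**Lemma 5.2.** *Let $F(V)$ be a smooth function of $PVP$ whose derivatives up to order four are bounded by a power of $N$. Let $A\in[N^{-1},1]$ be deterministic. Suppose that at $V=V_t$*
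$$\|(\partial_{ab}F)\|_*\prec AN^{-1/2},\qquad\|(\partial_{ab}\partial_{cd}F)\|_*\prec AN^{-1},$$
*and that the supremum of the fourth derivatives over all displacements of $V_t$ is $\prec AN^{-2}$. Then $\frac d{dt}\mathbf EF(V_t)\prec AN^{3/4}$ for $t\le1/2$. If $s=0$, then $\frac d{dt}\mathbf EF(V_t)\prec A$ for all $t$.*

Set $X_t=H+B_t$, with $B$ independent of $H$, and $t_*=N^{-4/5}$. The matrix $X_t$ has the law of $\sqrt{1+t}\,H_{t/(1+t)}$. Let $\mathcal F$ be generated by $X_{t_*/2}$ and the eigenvalue paths on $[t_*/2,t_*]$. For a configuration $\mathbf j=(j_k)$ of nonnegative integers, put
$$Q_{\mathbf j}=\prod_k\frac{(w_k^N)^{j_k}}{\alpha_k(\alpha_k+1)\cdots(\alpha_k+j_k-1)},\qquad f_t(\mathbf j)=\mathbf E\big[Q_{\mathbf j}(X_t)\mid\mathcal F\big].$$
The denominators are the moments of the Gamma variables $w_k$. The third input is the following.

**Lemma 5.3.** *For each $p$ there is $\delta_p>0$ such that, with overwhelming probability, $|f_{t_*}(\mathbf j)-1|\le N^{-\delta_p}$ for all $\mathbf j$ with $\sum_k j_k=p$ supported on $\{k:\lambda_k(t_*)\le3^{-p}\}$.*

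We prove Proposition 3.1 first for $X_{t_*}$, and then for $H$.

### 5.1 The eigenvalues

Define $\gamma_k$ by $\int_0^{\gamma_k}\rho_{sc}=k/N$. Fix a small $\epsilon>0$, and put $K=\lceil N^{1/20}\rceil$ and $r=\lceil\epsilon N\rceil$. With probability $1-o(1)$, the eigenvalues of $H$ satisfy
$$\lambda_k\ge(1-\epsilon)\gamma_k\quad(K\le k\le n^*),\qquad\lambda_k\le(1+\epsilon)\gamma_k\quad(K\le k\le n^*-r). \tag{5.5}$$
Indeed, work on the event of the local law and argue along any sequence $k=k_N$. If $k\asymp N$, use weak convergence to the semicircle law. If $K\le k=o(N)$, then $\bar h_N(ky)\to1$ for every $y>0$. By the continuity theorem for Stieltjes transforms, $k^{-1}\sum_l\delta_{\xi_l^N/k}$ converges vaguely to $du/\pi$, so $\xi_k^N\sim\pi k$.

The bounds (5.5) hold for $H_1$ as well. There the upper bound extends to all $k\ge K$, because $\|H_1\|\to2$.

We compare $H$ with two Gaussian matrices. Let $Y^-$ be a copy of $(1-5\epsilon)H_1$. Let $Y^+$ be $1+5\epsilon$ times the analog of $H_1$ with $N-2r$ in place of $N$.

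In each of $Y^-,H,Y^+$, replace $\lambda_k$ by $k\lambda_K/K$ for $k<K$, keeping the eigenvectors. Separate any multiple eigenvalues by an arbitrarily small further change. By (5.5), the three modified spectra are ordered index by index with probability $1-o(1)$.

Each matrix has moved by $O(K^{3/2}/N)$ in Hilbert–Schmidt norm. The coordinates of the added Brownian motion at time $t_*$ are independent Gaussians of variance $t_*/N$. The modification therefore changes each law at time $t_*$ by
$$O\Big(\sqrt{K^3/(Nt_*)}\Big)+o(1)=o(1)$$
in total variation.

Now run (2.7) from the three modified spectra with the same Brownian motions. Lemma 2.2 keeps them ordered, and the unmodified matrices $Y^\pm$ remain Gaussian under the flow. We obtain a coupling in which, with probability $1-o(1)$,
$$\xi^N_k(X_{t_*})\ge(1-C\epsilon)\,\xi_k^-\quad(k\le n^*),\qquad\xi^N_k(X_{t_*})\le(1+C\epsilon)\,\xi_k^+\quad(k\le n^*-r).$$
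Here $\xi^-$ and $\xi^+$ have the law (2.2), with parameters $N$ and $N-2r$.

Comparing joint distribution functions and letting $\epsilon\to0$ shows that $(\xi_k^N(X_{t_*}))_k$ converges to $(\xi_k)_k$. By (2.4) and (5.5), with probability close to one for large $L_0$, we also have
$$|\xi_k^N/(\pi k)-1|\le C\epsilon\quad(L_0\le k\le N^{2/3}),\qquad \xi_k^N\ge k\quad(k\ge L_0).$$
On this event, $|\bar h_N(y)-1|\le C(\epsilon+L_0/y+yN^{-2/3})$. So part (b) holds for $\bar h_N$.

### 5.2 The weights

The eigenvalues of $X_{t_*}$ are $\mathcal F$-measurable, and Gamma laws are determined by their moments. Lemma 5.3 therefore completes the proof of (a) for $X_{t_*}$.

For $\lambda_k,\lambda_l\le1/9$, the same lemma gives, for some $\delta>0$,
$$\mathbf E\big[(w_k^N-\alpha_k)(w_l^N-\alpha_l)\mid\mathcal F\big]=\alpha_k\delta_{kl}+O(N^{-\delta}).$$
The other indices contribute $O(y/N)$ to $h_N-\bar h_N$, since $\sum_k2w_k^N=N$. Whenever $\bar h_N(y)\le2$ and $y\le\sqrt N$, it follows that
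$$\mathbf E\big[(h_N(y)-\bar h_N(y))^2\mid\mathcal F\big]\le C/y+CN^{-\delta}.$$

Apply Chebyshev's inequality at the $O(\log N)$ points $y_j=L(1+\epsilon)^j\le\sqrt N$. Since $yh_N(y)$ increases and $h_N(y)/y$ decreases, these points control the whole interval. This proves (b) for $X_{t_*}$.

### 5.3 Removing the Gaussian component

Scaling by $\sqrt{1+t_*}$ affects neither statement, so both hold for $H_t$ with $t=t_*/(1+t_*)$.

Let $F$ be a function, with bounded partial derivatives up to order four, of $O(\log N)$ values of $h_N$ and $\bar h_N$ at points of $[\delta,\sqrt N]$. By (2.1), (5.3) and (5.4), Lemma 5.2 applies with $A=1$. Hence
$$\mathbf EF(V_t)-\mathbf EF(W)\prec N^{3/4}t_*=N^{-1/20}.$$

Taking $F=\prod_j\chi(h_N(y_j)-1)$, with a smooth cutoff $\chi$, transfers (b) to $H$.

The finite-dimensional distributions of $(h_N,\bar h_N)$ on $(0,\infty)$ are transferred as well, and they converge to those of $(h,\bar h)$. By the continuity theorem, the measures $\sum_kw_k^N\delta_{\xi_k^N}$ and $\sum_k\alpha_k\delta_{\xi_k^N}$ converge jointly in distribution for the vague topology. The $\xi_k$ are distinct, so (a) follows. ∎

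## 6 Reversing triangles

### 6.1 Integration by parts

Put $R_{ab}=(s_a-s_b)/N$ and $W'=PWP=W-R$. For $a\ne b$, let
$$A_{ab}=\{c\ne a,b:\ W_{ac}=-W_{bc}\}.$$
Counting gives
$$N+(W^2)_{ab}=2(|A_{ab}|+1),\qquad s_a-s_b=2W_{ab}+2\sum_{c\in A_{ab}}W_{ac}. \tag{6.1}$$
Define $\beta_{aa}=1$ and
$$\beta_{ab}=\frac N{N+(W^2)_{ab}}\quad(a\neq b),\qquad\mu_{ab}=\beta_{ab}R_{ab},$$
$$\omega_{abc}=1+W_{ab}W_{bc}+W_{bc}W_{ca}+W_{ca}W_{ab}.$$
For distinct vertices, $\omega_{abc}$ equals $4$ if the triangle is cyclic, and $0$ otherwise.

By (6.1), $\mu_{ab}$ is the average of $W_{ac}$ over $c\in A_{ab}\cup\{b\}$. For $c\in A_{ab}$ we have $W_{ab}-W_{ac}=\frac12W_{ab}\omega_{abc}$, and no other $c$ forms a cyclic triangle with $a,b$. This yields the exact identity
$$W_{ab}-\mu_{ab}=\frac{\beta_{ab}}N\sum_{c\ne a,b}W_{ab}\,\omega_{abc}. \tag{6.2}$$

Reversing a cyclic triangle replaces $W$ by $W-2W_{ab}T_{abc}$. This involution preserves the scores, and hence the measure. It also preserves $\beta_{ab}$, because it fixes the product $W_{ac}W_{cb}$. Set $\mathcal E_{abc}=\beta_{ab}\omega_{abc}-1$.

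**Lemma 6.1.** *If $g$ is a smooth function of $PWP$, then*
$$\mathbf E[W_{ab}\,g]=\mathbf E\Big[\partial_{ab}g+\mu_{ab}\,g+\frac1N\sum_c\mathcal E_{abc}\,\partial_{abc}g\Big]+O\Big(\mathbf E\max_c\sup_{|u|\le2}|\partial_{abc}^3g(W+uT_{abc})|\Big).$$

*Proof.* By the involution,
$$\mathbf E[\beta_{ab}\omega_{abc}W_{ab}\,g]=\tfrac12\mathbf E\big[\beta_{ab}\omega_{abc}W_{ab}\big(g(W)-g(W-2W_{ab}T_{abc})\big)\big].$$
Apply the trapezoid rule to the difference, and use the involution again. The result is $\mathbf E[\beta_{ab}\omega_{abc}\partial_{abc}g]$, up to a third derivative.

Now sum over $c$ using (6.2). The weights $\beta_{ab}\omega_{abc}/N$ add up to at most $2$. Repeated indices may be included, since $T_{abc}=0$ for them. Finally, $N^{-1}\sum_cPT_{abc}P=PE_{ab}P$, so $N^{-1}\sum_c\partial_{abc}g=\partial_{ab}g$. ∎

Combining this with Gaussian integration by parts gives the same formula for $\mathbf E[(V_t)_{ab}\,g(V_t)]$, with $\mu$ multiplied by $\sqrt{1-t}$ and $\mathcal E$ by $1-t$.

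### 6.2 Estimates for the coefficients

**Lemma 6.2.** *We have $\max_{a\ne b}|(W^2)_{ab}|\prec\sqrt N$ and $\|W'\|\prec\sqrt N$.*

*Proof.* Fix $a\ne d$. Condition on $A_{ad}$ and on all matches except those between $\{a,d\}$ and $A_{ad}$. The signs $(W_{ac})_{c\in A_{ad}}$ are then uniform subject to a fixed sum.

Let $f$ be either a deterministic vector with $|f|_\infty\le1$, or column $b$ of $W$ with $b\ne a,d$. Hoeffding's inequality for sampling without replacement gives
$$(Wf)_a-(Wf)_d=2\mu_{ad}\sum_{c\in A_{ad}}f_c+O_\prec(\sqrt N).$$
Average over $d$. The excluded values of $d$ cost $O(1)$, so
$$(Wf)_a=-\frac{s\cdot f}N+\frac2N\sum_{d\neq a}\mu_{ad}\sum_{c\in A_{ad}}f_c+O_\prec(\sqrt N). \tag{6.3}$$
Since $2|\mu_{ad}||A_{ad}|\le|s_a-s_d|$, this is $\prec N^{3/4}$. Consequently $(W^2)_{ab}\prec N^{3/4}$ for $a\neq b$, $|Ws|_\infty\prec N^{3/2}$, and $\mu_{ad}=R_{ad}+O_\prec(N^{-1/2})$. It follows that
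$$(\mu W)_{ac}=\frac{(Ws)_c-s_as_c}N+O_\prec(\sqrt N)\prec\sqrt N .$$

Use (6.3) again with $f$ equal to column $b$. For $c\ne a,d$, the indicator of $A_{ad}$ is $\frac12(1-W_{ac}W_{dc})$. Hence
$$(W^2)_{ab}=\frac{(Ws)_b}N-\frac{s_b}N\sum_d\mu_{ad}-\frac1N\sum_cW_{ac}W_{cb}(\mu W)_{ac}+O_\prec(\sqrt N)\prec\sqrt N .$$

For the norm we use Chatterjee's exchangeable pair argument [C]. By (6.2),
$$Y_{ab}:=\frac1N\sum_{c\ne a,b}W_{ab}\omega_{abc}=W'_{ab}+\frac{W_{ab}(W^2)_{ab}}N .$$
The first part gives $\|Y-W'\|\prec\sqrt N$.

Fix real unit vectors $\mathbf x,\mathbf y$, and put $g=\mathbf x^\intercal Y\mathbf y$ and $\rho_a=|x_a|+|y_a|+N^{-1/2}$. Reversing $abc$ changes $Y$ by $O(1)$ on the triangle, by $O(1/N)$ on the rest of its three rows and columns, and not at all elsewhere. So it changes $g$ by at most $C(\rho_a\rho_b+\rho_b\rho_c+\rho_c\rho_a)$. Symmetrizing with the involution, we get
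$$|\mathbf E\,ge^{\lambda g}|\le\frac{C|\lambda|}N\sum_{abc}\rho_a\rho_b(\rho_a\rho_b+\rho_b\rho_c+\rho_c\rho_a)\,\mathbf Ee^{\lambda g}\le C|\lambda|\,\mathbf Ee^{\lambda g}.$$
Thus $\mathbf Ee^{\lambda g}\le e^{C\lambda^2}$. A union bound over a net of the sphere gives $\|Y\|\le C\sqrt N$ with probability at least $1-e^{-N}$. ∎

**Lemma 6.3.** *The following bounds hold, simultaneously for all vectors $f,f',f''$ and all arrays $J$.*

*(i) $\mu=R+\bar\mu+\tilde\mu$, where $\bar\mu$ is deterministic, $\|\bar\mu\|\prec N^{1/4}$ and $\|\tilde\mu\|\prec1$.*

*(ii) $\mathcal E_{abc}=\mathcal E^0_{abc}+\mathcal E^1_{abc}+W'_{ca}W'_{ab}$, where $\mathcal E^0_{abc}\prec N^{-1/2}$ and*
$$\sum_{abc}\mathcal E^1_{abc}f_af'_bf''_c\prec N^{7/4}|f|_2|f'|_\infty|f''|_\infty,\qquad\sum_{abc}W'_{ca}W'_{ab}f_af'_bf''_c\prec N|f|_\infty|f'|_2|f''|_2 .$$

*(iii) $\sum_{abc}\mathcal E_{abc}J_{abc}\prec N^{5/2}\|J\|_*$. If $s=0$, the factor $N^{5/2}$ can be replaced by $N^2$.*

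*Proof.* For $a\ne b$, Lemma 6.2 gives
$$\beta_{ab}=1-(W^2)_{ab}/N+O_\prec(N^{-1}). \tag{6.4}$$
Hence $\mu-R$ equals $-N^{-2}[\operatorname{diag}s,W^2]$, up to a matrix with entries $\prec N^{-5/4}$. Take $\bar\mu=-N^{-2}[\operatorname{diag}s,R^2]$. Part (i) follows from $\|R\|\prec N^{3/4}$ and $\|W^2-R^2\|\prec N^{5/4}$.

For (ii), substitute $W=W'+R$ in $\omega-1$. Put $(\beta-1)\omega$ and the products of two entries of $R$ into $\mathcal E^0$. The terms in $\mathcal E^1$ are of two kinds.

A mixed product is an entry of $W'$ times a difference of vertex weights $s_u/N\prec N^{-1/4}$. Its trilinear form is $\prec N^{-1/4}\|W'\|N^{3/2}|f|_2|f'|_\infty|f''|_\infty$.

The products $W'_{ab}W'_{bc}$ and $W'_{bc}W'_{ca}$ give at most $\|W'\|^2\sqrt N|f|_2|f'|_\infty|f''|_\infty$.

The last bound in (ii) is the Cauchy–Schwarz inequality in $a$. The first claim in (iii) follows from (ii).

Suppose $s=0$, and write $\mathcal E=(\omega-1)+(\beta-1)+(\beta-1)(\omega-1)$. Test against vectors with entries bounded by one. The first term gives at most $3N\|W\|^2\prec N^2$. By (6.4), the matrix $(\beta_{ab}-1)$ has operator norm $\prec1$, so the second term also gives $\prec N^2$. For the third, note that
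$$\sum_c(\omega_{abc}-1)f''_c=W_{ab}\big((Wf'')_b-(Wf'')_a\big)+(W\operatorname{diag}(f'')W)_{ba}$$
has Hilbert–Schmidt norm $\prec N^{3/2}$, while that of $(\beta_{ab}-1)$ is $\prec\sqrt N$. ∎

### 6.3 Proof of Lemma 5.2

Differentiate $\mathbf EF(V_t)$ and integrate by parts in $\Gamma$ and in $W$. The terms $\partial_{ab}^2F$ cancel, leaving
$$\frac d{dt}\mathbf EF(V_t)=-\frac1{4\sqrt{1-t}}\,\mathbf E\sum_{ab}\mu_{ab}\partial_{ab}F-\frac1{4N}\,\mathbf E\sum_{abc}\mathcal E_{abc}\,\partial_{abc}\partial_{ab}F+O_\prec(A).$$
The matrix $R$ does not contribute to the first sum, since $PRP=0$. That sum is therefore at most $\|\mu-R\|\cdot N\|(\partial_{ab}F)\|_*\prec AN^{3/4}$, and it vanishes if $s=0$. By Lemma 6.3(iii), the second term is $\prec AN^{1/2}$ in general, and $\prec A$ if $s=0$. ∎

## 7 Proof of Proposition 5.1

The bound on $\|H_t\|$ follows from Lemma 6.2. For the resolvent we use recursive moment estimates, in the manner of [HKR, LS].

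### 7.1 The self-consistent equation

Fix $z$, and suppose that for some deterministic $1\le\Lambda\le N^{1/10}$,
$$\mathbf x^\intercal|G(z)|\mathbf x\prec\Lambda\quad\text{for all deterministic real unit }\mathbf x. \tag{7.1}$$
We claim that, with an absolute constant $C$,
$$Z:=\mathbf x\cdot\mathbf y+(z+m_N)G_{\mathbf x\mathbf y}\prec\Lambda^C(N\eta)^{-1/16}. \tag{7.2}$$

Write $\preceq$ for $\prec$ up to an absolute power of $\Lambda$, and put $\Psi=(N\eta)^{-1/2}$. From (7.1), (5.2) and $|G|^2=\Im G/\eta$, we have
$$|G_{\mathbf x\mathbf y}|+\|G\|_*+\|G^2/N\|_*\preceq1,\qquad|G\mathbf x|_2+|G^\intercal\mathbf x|_2\preceq\sqrt N\,\Psi,\qquad\|G\|_{HS}\preceq N\Psi .$$
By (5.4), derivatives of order $r\le3$ of $G_{b\mathbf y}$ and $Z$ are $\preceq N^{-r/2}$ at all displacements.

With $\Phi=Z^{p-1}\bar Z^p$, $p\geq2$, the resolvent identity gives
$$\mathbf E|Z|^{2p}=\frac i{\sqrt N}\sum_{ab}x_a\,\mathbf E\big[(V_t)_{ab}\,G_{b\mathbf y}\Phi\big]+\mathbf E[m_NG_{\mathbf x\mathbf y}\Phi].$$
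We apply Lemma 6.1 and estimate its four terms. Note that $\sqrt N\partial_{ab}Z$ and $\sqrt N\partial_{ab}\bar Z$ are linear combinations of differences $Y_{ab}-Y_{ba}$, with coefficients $\preceq1$. Here $Y$ is $(G^\intercal\mathbf x)(G\mathbf y)^\intercal$, or $G^2/N$, or a complex conjugate of these. In all cases $\|Y\|_*\preceq1$.

*The main term.* Differentiating $G_{b\mathbf y}$ gives
$$\big(-m_NG_{\mathbf x\mathbf y}+N^{-1}(G\mathbf x)^\intercal G\mathbf y\big)\Phi .$$
The first part cancels $m_NG_{\mathbf x\mathbf y}\Phi$, and the second is $\preceq\Psi^2|\Phi|$. Differentiating $\Phi$ gives terms bounded by $N^{-1}|\mathbf x^\intercal(Y-Y^\intercal)G\mathbf y|\,|Z|^{2p-2}$. These are $\preceq\Psi^2|Z|^{2p-2}$, because $|Y\mathbf x|_2+|Y^\intercal\mathbf x|_2\preceq\sqrt N\Psi$.

*The mean.* Since $PRP=0$ and $\bar\mu^\intercal\mathbf x$ is deterministic, Lemma 6.3(i) gives
$$N^{-1/2}\,\mathbf x^\intercal\mu\, G\mathbf y\preceq N^{-1/4}+\Psi .$$

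*The remainder.* Since $\sum_{ab}|x_a|\le N^{3/2}$, it contributes
$$\preceq N^{-1/2}\sum_{r=1}^4\mathbf E\big(|Z|+\Lambda^CN^{-1/2}\big)^{2p-r}.$$

*The triangle term.* It is bounded by $|Z|^{2p-1}+|Z|^{2p-2}$ times expressions
$$N^{-2}\Big|\sum_{abc}x_a\,\mathcal E_{abc}J_{abc}\Big|,\qquad J_{abc}=G_{bu}G_{v\mathbf y}\quad\text{or}\quad G_{b\mathbf y}Y_{uv},$$
where $u,v$ are two different symbols among $a,b,c$. Each $J$ has $\|J\|_*\preceq1$ and contains an entry of $G\mathbf y$.

We use the decomposition in Lemma 6.3(ii). The part $\mathcal E^0$ contributes $\preceq\Psi$ by Cauchy–Schwarz. The part $\mathcal E^1$ contributes $\preceq N^{-1/4}$. The product $W'_{ca}W'_{ab}$ contributes $\preceq\Psi$ whenever $J$ contains $G_{b\mathbf y}$ or $G_{c\mathbf y}$.

Two cases remain for this product. If $J=G_{bb}G_{a\mathbf y}$, the sum over $c$ vanishes because $W'\mathbf 1=0$. If $J=G_{bc}G_{a\mathbf y}$, put $f_a=x_aG_{a\mathbf y}$. The entries of $W'$ are bounded, so the contribution is
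$$N^{-2}\big|\operatorname{tr}(\operatorname{diag}(f)W'GW')\big|\le N^{-2}\,\|\operatorname{diag}(f)W'\|_{HS}\,\|G\|_{HS}\,\|W'\|\preceq\Psi .$$

Altogether,
$$\mathbf E|Z|^{2p}\preceq(\Psi+N^{-1/4})\sum_{r=1}^4\mathbf E\big(|Z|+\Lambda^CN^{-1/2}\big)^{2p-r}.$$
Young's and Markov's inequalities now give (7.2).

### 7.2 Iteration in the scale

Suppose that $G_{\mathbf x\mathbf y}\prec1$ for $\eta_0\le\eta\le1$. This is trivial for $\eta_0=1$. By (5.1), assumption (7.1) holds with $\Lambda=N^\delta$ for $\eta\ge\eta_0N^{-\delta}$. Choose $\delta$ so small, in terms of $\tau$, that the right side of (7.2) is at most $N^{-\tau/32}$.

Averaging (7.2) over $\mathbf x=\mathbf y=Pe_a/|Pe_a|$ gives $1+(z+m_N)m_N\prec N^{-\tau/32}$. With overwhelming probability, then, $|m_N|\le|z|+2$ and $|z+m_N|\ge1/(2|z|+4)$. Returning to (7.2), we obtain $G_{\mathbf x\mathbf y}\prec1$ at the new scale. A bounded number of steps reaches $\eta=N^{-1+\tau}$.

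Now (7.2) holds with $\Lambda=1$. The roots of $1+zm+m^2$ are $m_{sc}$ and $1/m_{sc}$. For $|E|\le3/2$, the imaginary part of the second root is negative and bounded away from zero, whereas $\Im m_N>0$. Hence $m_N-m_{sc}\prec(N\eta)^{-1/16}$. Inserting this in (7.2) finishes the proof. ∎

## 8 Proof of Theorem 3

In this section $s=0$, so $\mu=0$. All estimates are uniform in $t\in[0,1]$.

### 8.1 Counting eigenvalues near the edge

Put $\Upsilon=\Im m_N/(N\eta)=N^{-2}\operatorname{tr}|G|^2$. The delocalization bound in (5.3) gives $\|G^2/N\|_*\prec\Upsilon$. Each term in a derivative of $m_N$ contains one entry of $G^2/N$. So the array of derivatives of order $r\le4$ satisfies
$$\|\partial^rm_N\|_*\prec N^{-r/2}\,\Upsilon,\qquad r\ge1 . \tag{8.1}$$
By (5.4), its entries obey the same bound at all displacements.

Repeat the calculation of Section 7.1 with
$$Z=1-N^{-1}+zm_N+m_N^2=iN^{-3/2}\sum_{ab}(V_t)_{ab}G_{ba}+m_N^2 .$$
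In the main term, differentiating $G_{ba}$ gives $-m_N^2+O(\Upsilon)$. Differentiating $Z$ or $\bar Z$ gives a factor at most
$$C|z+2m_N|\,N^{-3}\|G\|_{HS}\|G^2\|_{HS}\le C|z+2m_N|\,\frac{\Upsilon}{N\eta}.$$
The triangle term and the remainder are $\prec N^{-1}(|Z|+\Upsilon)^{2p-1}$, by Lemma 6.3(iii) and (8.1). Thus
$$\mathbf E|Z|^{2p}\prec\mathbf E\Big[(\Upsilon+N^{-1})(|Z|+\Upsilon)^{2p-1}+|z+2m_N|\frac{\Upsilon}{N\eta}|Z|^{2p-2}\Big].$$

Write $\varrho=1/(N\eta)$, $\zeta=|z^2-4|^{1/2}$ and $\mathcal I=\|\Im m_N\|_{L^{2p}}$. The identity $(z+2m_N)^2=z^2-4+4Z+4/N$ gives $|z+2m_N|\le C(\zeta+|Z|^{1/2})$. By Hölder's inequality,
$$\|Z\|_{L^{2p}}\prec \mathcal I\varrho+N^{-1}+\varrho\sqrt{\zeta \mathcal I}+(\mathcal I\varrho^2)^{2/3}.$$

The roots of $1+zm+m^2$ are at distance $\zeta$ from each other, and both have imaginary part at most $\Im m_{sc}$. Therefore $\Im m_N\le\Im m_{sc}+2(|Z|+N^{-1})/\zeta$. If $\varrho\le N^{-\delta}\zeta$ for a fixed $\delta>0$, the terms containing $\mathcal I$ can be absorbed, and we get
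$$\Im m_N\prec\Im m_{sc}+\frac{N^{-1}+\varrho^2}\zeta . \tag{8.2}$$

Take $\eta=N^{-2/3}$ and $2+N^{-2/3+\epsilon}\le E\le L_N$. Then (8.2) is $\prec N^{-\epsilon/2}\varrho$, which excludes an eigenvalue at $E$. Taking instead $E=2$ and $\eta\ge N^{-2/3+\epsilon}$ gives $\Im m_N\prec\sqrt\eta$. Since $\epsilon>0$ is arbitrary,
$$(\lambda_{\max}(H_t)-2)_+\prec N^{-2/3},\qquad\#\{k:|\lambda_k-2|\le\eta\}\prec N\eta^{3/2}\quad(\eta\ge N^{-2/3}). \tag{8.3}$$

### 8.2 Comparison with the Gaussian model

We smooth the counting function as in [EYY]. Let $\epsilon=1/100$ and $E=2+O(N^{-2/3})$, and put
$$E_+=2+2N^{-2/3+\epsilon},\qquad\ell=N^{-2/3-\epsilon},\qquad\eta=N^{-2/3-4\epsilon},$$
$$\mathcal N=\frac N\pi\int_E^{E_+}\Im m_N(x+i\eta)\,dx .$$
By (8.3), the following holds with overwhelming probability. If $\lambda_{\max}\ge E$, then $\mathcal N\ge1/3$. If $\lambda_{\max}\le E-\ell$, a dyadic decomposition gives $\mathcal N\prec\eta(E_+-E)\ell^{-2}\prec N^{-\epsilon}$.

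Let $\chi$ be smooth and decreasing, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Then
$$\mathbf P(\lambda_{\max}\le E-\ell)-o(1)\le\mathbf E\chi(\mathcal N)\le\mathbf P(\lambda_{\max}\le E)+o(1). \tag{8.4}$$

On the segment of integration, (8.3) gives $\Upsilon\prec N^{-2+2\epsilon}\eta^{-2}=N^{-2/3+10\epsilon}$. Hence $N(E_+-E)\Upsilon\prec N^{-1/5}$. By (8.1), Lemma 5.2 applies to $F=\chi(\mathcal N)$ with $A=N^{-1/5}$. So $\mathbf E\chi(\mathcal N)$ has the same value for $H$ and $H_1$, up to $o(1)$.

By (2.2), the variables $N\lambda_k(H_1)^2/2$ form the $\beta=2$ Laguerre ensemble with $n^*$ points and weight $x^{-1/2}e^{-x}$. Its largest point, centered by $4n^*$ and divided by $2(2n^*)^{1/3}$, converges to the GUE Tracy–Widom law [RRV]. The same is therefore true of $N^{2/3}(\lambda_{\max}(H_1)-2)$. This law is continuous, and $\lambda_{\max}(M)=\sqrt N\lambda_{\max}(H)$. The theorem follows from (8.4). ∎

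## Appendix A. The eigenvector moment flow

We prove Lemma 5.3 by the maximum principle of Bourgade and Yau [BY]. The anti-symmetric moment flow was written down in [SS]. Because $t_*$ is short, the argument must be localized in the spectrum, as in [BHY]. We do this with an exact solution of the flow, used as a barrier.

### A.1 The generator

Put $v_{-k}=\bar v_k$ and $\lambda_{-k}=-\lambda_k$. The increments $db_{lk}=v_l^*\,dB\,v_k$ satisfy $db_{kl}=\overline{db_{lk}}=-db_{-l,-k}$, and in particular $db_{-k,k}=0$. Apart from these relations, they are independent Brownian increments of variance $dt/N$. The diagonal ones drive the eigenvalues. Itô's formula gives
$$dv_k=\sum_{l\ne\pm k}\Big(\frac{db_{lk}}{\lambda_k-\lambda_l}\,v_l-\frac{dt}{2N(\lambda_k-\lambda_l)^2}\,v_k\Big).$$
When $\theta=0$ we let $\lambda_1$ change sign here, which does not affect the weights.

Return to nonnegative indices, and write $w_k$ for $w_k^N$. Given $\mathcal F$, the weights form a diffusion with generator
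$$\sum_{k<l}c_{kl}\big[w_kw_l(\partial_k-\partial_l)^2+(\alpha_kw_l-\alpha_lw_k)(\partial_k-\partial_l)\big],\qquad c_{kl}=\frac1N\sum_\pm\frac1{(\lambda_k\pm\lambda_l)^2}.$$
Let $\mathbf j^{kl}$ be $\mathbf j$ with one particle moved from $k$ to $l$, and let $\mathbf j^k$ be $\mathbf j$ with one particle removed from $k$. Applying the generator to $Q_{\mathbf j}$ gives
$$\partial_tf_t(\mathbf j)=\sum_{k\ne l}c_{kl}\,j_k(\alpha_l+j_l)\big(f_t(\mathbf j^{kl})-f_t(\mathbf j)\big). \tag{A.1}$$
We will also use the identity
$$(\alpha_l+j_l)\,Q_{\mathbf j^{kl}}=w_l\,Q_{\mathbf j^k}\qquad(l\ne k). \tag{A.2}$$

### A.2 Proof of Lemma 5.3

Put $t_p=(1-2^{-p-1})t_*$ and $\eta=N^{-9/10}$. By Proposition 5.1, (5.3) and the modulus of continuity of Brownian motion, the following bounds hold with overwhelming probability, simultaneously for $t\in[t_0,t_*]$ and $|E|\le1$:
$$\|X_t-X_{t_0}\|\le N^{-1/3},\qquad\max_kw_k\le N^\epsilon,$$
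$$|G_{qq}-m_{sc}|+|m_N-m_{sc}|\le N^{-1/200}\quad\text{at }z=E+i\eta .$$
Here $\epsilon>0$ is fixed and as small as we wish. By Markov's inequality, we may assume that their conditional failure probability given $\mathcal F$ is below any fixed power of $1/N$. In particular, $|f_t-1|\le N^{1/3}$ on configurations of at most $p$ particles.

We show by induction on $p$ that the asserted bound holds at every time $t\in[t_p,t_*]$, for configurations supported where $\lambda_k(t)\le3^{-p}$. The case $p=0$ is trivial.

*The barrier.* Let $\Pi$ be the spectral projection of $X_{t_0}$ onto $\{|\lambda|>2\cdot3^{-p}\}$, and put
$$\psi_t(k)=\mathbf E\big[|\Pi v_k(t)|^2\mid\mathcal F\big],\qquad\Theta_t(\mathbf j)=\sum_kj_k\,\psi_t(k).$$
The projection $\Pi$ is real. Summing one-particle solutions over a real orthonormal basis of its range shows that $\psi_t$ solves (A.1) for one particle. Then $\Theta_t$ solves (A.1) for $p$ particles, because the terms containing $j_kj_l$ cancel in pairs.

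The bound $|(X_{t_0}-\lambda_k(t))v_k(t)|\le N^{-1/3}$ gives
$$\psi_t(k)\le CN^{-2/3}\ \text{ if }\lambda_k(t)\le3^{-p},\qquad\psi_t(k)\ge\tfrac12\ \text{ if }\lambda_k(t)\ge3^{1-p}. \tag{A.3}$$

*The maximum principle.* For either choice of sign, $u_t=\pm(f_t-1)-2N^{1/3}\Theta_t$ solves (A.1). Let $U(t)$ be its maximum over configurations of $p$ particles. Suppose that $t\ge t_{p-1}$ and that $U(t)>0$ is attained at $\mathbf j$. By (A.3), all particles of $\mathbf j$ have $\lambda_k(t)<3^{1-p}$.

At a maximum, we may replace $c_{kl}$ by the smaller rates $r_{kl}=N^{-1}\sum_\pm((\lambda_k\pm\lambda_l)^2+\eta^2)^{-1}$. Since $\Theta_t\ge0$,
$$\partial_tu_t(\mathbf j)\le\sum_{k\ne l}r_{kl}\,j_k(\alpha_l+j_l)\big(\pm(f_t(\mathbf j^{kl})-1)-U\big).$$
For each occupied $k$, the local law and (A.2) give, with some $\delta>0$,
$$\eta\sum_{l\ne k}r_{kl}(\alpha_l+j_l)=\Im m_{sc}(\lambda_k+i\eta)+O(N^{-\delta}),$$
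$$\eta\sum_{l\ne k}r_{kl}(\alpha_l+j_l)f_t(\mathbf j^{kl})=\Im m_{sc}(\lambda_k+i\eta)\,f_t(\mathbf j^k)+O(N^{-\delta}).$$

By induction, $f_t(\mathbf j^k)=1+O(N^{-\delta_{p-1}})$. Also $\Im m_{sc}(\lambda_k+i\eta)\ge3/4$. After decreasing $\delta$, we conclude that
$$U'\le\eta^{-1}\big(-U/2+CN^{-\delta}\big)$$
for almost every $t\ge t_{p-1}$ with $U(t)>0$. Since $U\le N^{1/3}$ and $t_p-t_{p-1}\asymp N^{1/10}\eta$, it follows that $U\le CN^{-\delta}$ on $[t_p,t_*]$. The first bound in (A.3) then gives $|f_t(\mathbf j)-1|\le CN^{-\delta}+CN^{-1/3}$ on the required configurations. ∎
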